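\documentclass{amsart}

\usepackage{mathtools,amsmath,amsthm,amssymb,enumitem,float}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pyr}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}

\title[Gaussians in pinched negative curvature]{Riemannian Gaussians in Pinched Negative Curvature: Sharp Diameter Bounds, Tree Limits, and Pinching Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
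\keywords{metric measure space, pyramid, Hadamard manifold, pinched curvature, Riemannian Gaussian, phase transition}
\subjclass[2020]{Primary 53C23; Secondary 53C20, 60B12}

\begin{document}

\begin{abstract}
Yokota proved that the Riemannian Gaussian with fixed parameter $\sigma$ on hyperbolic $n$-space, with distances divided by $(n-1)\sigma^2$, converges to the pyramid of all metric measure spaces of diameter at most $2$. We determine how far this extends to Hadamard manifolds with curvature in $[-b^2,-1]$. For fixed $b$, the phase transition keeps its order, and every critical limit lies between the pyramids with diameter bounds $2/b$ and $2b$. Both bounds are attained on universal covers of closed manifolds, so more negative curvature can make the Gaussian smaller. The critical limits are exactly the limits of finite rooted trees satisfying two explicit conditions. For variable pinching $b_n$, the signed-distance limit, the radial central limit theorem, the pyramid limit, and the phase transition property hold for all such manifolds precisely when $b_n-1$ is $o(n^{-2})$, $o(n^{-1})$, $o(1)$, and $O(1)$, respectively.
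\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Gromov's theory of mm-spaces provides limits for sequences of spaces whose dimensions diverge \cite{gromov,shioya}. An mm-space is a complete separable metric space $X$ with a Borel probability measure $\mu_X$, and it is identified with the support of that measure. It dominates $Y$ if some $1$-Lipschitz map $X\to Y$ sends $\mu_X$ to $\mu_Y$. The spaces dominated by $X$ form its pyramid $\Pyr(X)$, and every sequence of pyramids has a weakly convergent subsequence. We write $\Pyr_{\le D}$ for the pyramid consisting of the spaces of diameter at most $D$, and $sX$ for $X$ with its distance multiplied by $s$. Following Ozawa and Shioya \cite{ozawa}, a sequence $(X_n)$ has the phase transition property with critical scale $t_n$ if $(\alpha_nX_n)$ is a L\'evy family whenever $\alpha_n/t_n\to0$ and infinitely dissipates whenever $\alpha_n/t_n\to+\infty$.

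Fix $\sigma>0$ throughout. Let $(M_n,o_n)$ be a pointed $n$-dimensional Hadamard manifold with Ricci curvature bounded below, and put $r\coloneqq d(o_n,\cdot)$. Its Riemannian Gaussian is the mm-space $\Gamma(M_n)\coloneqq(M_n,d,\mu_n)$, where
\[
 d\mu_n\coloneqq Z_n^{-1}e^{-r^2/2\sigma^2}\,d\vol_{M_n}.
\]
Let $\mathbf R_n$ be the radius of a point with law $\mu_n$, and put
\[
 \ell_n\coloneqq(n-1)\sigma^2,\qquad Y_n\coloneqq\ell_n^{-1}\Gamma(M_n).
\]
For $M_n=\Hyp^n$, Yokota \cite[Theorem~5.1, Corollaries~5.3 and~6.3]{yokota} established four facts. Signed distance from a hyperplane through $o_n$, divided by $\ell_n$, has the limit law $\frac12(\delta_{-1}+\delta_1)$. The variable $\mathbf R_n-\ell_n$ has the limit law $N(0,\sigma^2)$. The pyramids $\Pyr(Y_n)$ converge to $\Pyr_{\le2}$. Finally, the Gaussians have the phase transition property with critical scale $n^{-1}$. The proofs use rotational symmetry, and we ask what remains when only curvature bounds are available.

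In constant curvature $-b^2$, rescaling Yokota's theorem gives the limit $\Pyr_{\le2b}$. Moreover, the sectional curvature bound $K\le-1$ pushes the Gaussian out to radius at least $(1-o(1))\ell_n$. This suggests that curvature in $[-b^2,-1]$ should produce limits between $\Pyr_{\le2}$ and $\Pyr_{\le2b}$. The lower half of this prediction is false. The correct bound holds under the weaker assumption
\begin{equation}\label{eq:curv}
 K\le-1,\qquad \Ric\ge-(n-1)b^2.
\end{equation}

\begin{thm}[Sharp diameter bounds]\label{thm:bounds}
Let $b\ge1$, and suppose that every $M_n$ satisfies \eqref{eq:curv}. Then $(\Gamma(M_n))$ has the phase transition property with critical scale $n^{-1}$, and every weak subsequential limit $\mathcal Q$ of $\Pyr(Y_n)$ satisfies
\begin{equation}\label{eq:bounds}
 \Pyr_{\le2/b}\subset\mathcal Q\subset\Pyr_{\le2b}.
\end{equation}
For every $D\in[2/b,2b]$, there are pointed universal covers $(M_n,o_n)$ of closed $n$-manifolds with $-b^2\le K\le-1$ such that $\Pyr(Y_n)\to\Pyr_{\le D}$.
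\end{thm}

The value $2/b$ comes from a competition between volumes. Consider a narrow cone that opens at distance $(1-1/b)\ell_n$ from $o_n$. With curvature $-b^2$, it needs only the length $\ell_n/b$ to produce, to leading exponential order, the volume of the whole hyperbolic ball of radius $\ell_n$. A slight excess lets it capture almost all of the Gaussian.

Volume considerations of this kind determine the entire set of limits. By a \emph{finite tree} we mean a finite rooted metric tree with a finitely supported probability measure. In a rooted space, the \emph{height} $|x|$ is the distance from the root. The root of $Y_n$ is $o_n$. We call a sequence $(X_j)$ of rooted spaces \emph{$b$-admissible} if the following conditions hold.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item For every $\eps>0$, we have $\mu_{X_j}(\{1-\eps\le|x|\le b+\eps\})\to1$.
\item For all $\rho,D\ge0$ with $bD<1+\rho^2$,
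\[
 \sup\bigl\{\mu_{X_j}(A)\bigm| A\subset\{|x|\ge\rho\}\text{ is Borel},\ \diam A\le D\bigr\}\longrightarrow0.
\]
\end{enumerate}

\begin{thm}[Characterization of the critical limits]\label{thm:class}
For $b\ge1$ and a pyramid $\mathcal Q$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mathcal Q$ is a weak subsequential limit of $\Pyr(Y_n)$ for some sequence $(M_n,o_n)$ satisfying \eqref{eq:curv}.
\item $\Pyr(T_j)\to\mathcal Q$ for some $b$-admissible sequence of finite trees $T_j$.
\item $\Pyr(Y_n)\to\mathcal Q$ for some pointed universal covers $(M_n,o_n)$ of closed $n$-manifolds with $-b^2\le K\le-1$.
\end{enumerate}
\end{thm}

When the pinching depends on the dimension, Yokota's four conclusions fail at four different thresholds. For a linear hyperplane $V_n\subset T_{o_n}M_n$, let $u_n$ denote signed distance from the hypersurface $\exp_{o_n}(V_n)$.

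\begin{thm}[Pinching thresholds]\label{thm:thresholds}
Let $b_n\ge1$. Each conclusion in Table~\ref{tab:thresholds} holds for every sequence of pointed $n$-dimensional Hadamard manifolds with $-b_n^2\le K\le-1$ if and only if $(b_n)$ satisfies the condition in the same row.
\end{thm}

\begin{table}[H]
\centering\small
\begin{tabular}{@{}lll@{}}
\hline
 & Conclusion & Condition\\
\hline
(a) & $(u_n/\ell_n)_*\mu_n\to\frac12(\delta_{-1}+\delta_1)$ weakly, for all $(V_n)$ & $b_n-1=o(n^{-2})$\\
(b) & $\mathbf R_n-\ell_n\to N(0,\sigma^2)$ in total variation & $b_n-1=o(n^{-1})$\\
(c) & $\Pyr(Y_n)\to\Pyr_{\le2}$ & $b_n-1=o(1)$\\
(d) & Phase transition property, with some critical scale & $b_n-1=O(1)$\\
\hline
\end{tabular}
\caption{The range of validity of the hyperbolic conclusions.}
\label{tab:thresholds}
\end{table}

Riemannian Gaussians are used in statistics, mostly on symmetric spaces \cite{said}. The closest limit theorems are those of \cite{yokota} and \cite{beta}, both for radial measures in constant curvature. The second of these papers finds a limit generated by star-shaped trees. We know of no earlier determination of the Gaussian limits in variable curvature. Approximating negatively curved spaces by trees is an idea of Gromov \cite{hyperbolic}. An averaged version is given in \cite{chatterjee}, and sampling limits of trees are classified in \cite{elek}. Pyramids require control of all distances on a set of almost full measure, which we obtain by the ball-growing method of \cite{awerbuch,leighton}. Changing a warping function slowly inside a large region of a closed hyperbolic manifold is a technique from \cite{thurston,farrell}.

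Section~\ref{sec:necessary} derives admissibility from volume comparison and replaces $Y_n$ by a tree. Section~\ref{sec:trees} shows that light branches of a tree can be copied any number of times with little effect on its pyramid. Section~\ref{sec:construction} contains the main construction: a pinched metric whose Gaussian sits on exponentially many such copies, with prescribed weights. The three theorems are deduced in Section~\ref{sec:limits}.

\section{Volume comparison and approximation by trees}\label{sec:necessary}

We first recall what is needed about mm-spaces. The separation distance $\Sep(X;\kappa_0,\dots,\kappa_N)$ is the supremum of $\min_{i\ne j}d(A_i,A_j)$ over Borel sets with $\mu_X(A_i)\ge\kappa_i$. A \emph{mass tuple} $\boldsymbol\kappa$ consists of at least two positive numbers with sum less than one. Infinite dissipation means that the separation distance diverges for every mass tuple. The L\'evy property is equivalent to $\Sep(X_n;\kappa,\kappa)\to0$ for every $\kappa\in(0,1/2)$. The box distance satisfies $\Box(X,Y)\le\eps$ if some coupling gives mass at least $1-\eps$ to a closed relation that distorts distances by at most $\eps$ \cite{nakajima}. We use three further facts.
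\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Weak convergence of pyramids is induced by a metric $d_\Pi$ for which
\[
 d_\Pi(\Pyr(X),\Pyr(Y))=\sum_{N\ge1}\frac{d_H(\mathcal M_N(X),\mathcal M_N(Y))}{2N2^N}\le\Box(X,Y).
\]
Here $\mathcal M_N(X)$ consists of the images of $\mu_X$ under $1$-Lipschitz maps to $([-N,N]^N,\|\cdot\|_\infty)$, and $d_H$ is the Hausdorff distance for the Prokhorov metric. See \cite[Chapter~6]{shioya} and \cite[Corollary~3.13]{beta}.
\item If $\liminf_j\Sep(X_j;\boldsymbol\kappa)\ge D$ for every mass tuple, then every weak subsequential limit of $\Pyr(X_j)$ contains $\Pyr_{\le D}$ \cite[Proposition~8.5(1)]{shioya}.
\item If $\Pyr(X_j)\to\Pyr(X)$ and $\boldsymbol\kappa<\boldsymbol\kappa'$ in every entry, then the limit formula of \cite{ozawa} gives
\[
 \liminf_j\Sep(X_j;\boldsymbol\kappa)\ge\Sep(X;\boldsymbol\kappa'),\quad
 \limsup_j\Sep(X_j;\boldsymbol\kappa')\le\Sep(X;\boldsymbol\kappa).
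\]
\end{enumerate}

From now on we abbreviate $\ell\coloneqq\ell_n$ and $\Lambda\coloneqq(n-1)\ell$, so that the Gaussian weight at radius $t\ell$ is $e^{-\Lambda t^2/2}$. In the rest of this section, $b\ge1$ is fixed and $M_n$ satisfies \eqref{eq:curv}. By the Hessian and Laplacian comparison theorems, the density $p_n$ of $\mathbf R_n$ satisfies
\begin{equation}\label{eq:radial}
 (n-1)\coth r-\frac r{\sigma^2}\le(\log p_n)'(r)\le(n-1)b\coth(br)-\frac r{\sigma^2}.
\end{equation}

\begin{prop}[Admissibility of the Gaussians]\label{prop:admissible}
The sequence $(Y_n)$ is $b$-admissible.
\end{prop}

\begin{proof}
Fix $\eps\in(0,1)$. For large $n$, \eqref{eq:radial} shows that $(\log p_n)'$ is at least $(n-1)\eps/4$ for $r\le(1-\eps/2)\ell$ and at most $-(n-1)\eps/4$ for $r\ge(b+\eps/2)\ell$. Compare $p_n(r)$ with $p_n(r+1)$ in the first range and with $p_n(r-1)$ in the second. After integration, each of the events $\mathbf R_n<(1-\eps)\ell$ and $\mathbf R_n>(b+\eps)\ell$ has probability at most $e^{-(n-1)\eps/4}$. This gives (A1).

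Let $A\subset\{r\ge\rho\ell\}$ be a nonempty closed subset of $M_n$ of diameter $\Delta\le D\ell$. Let $m$ be the midpoint of a pair realizing the diameter. For $z\in A$, comparison with $\Hyp^2$ gives
\[
 \cosh d(m,z)\le\frac{\cosh\Delta}{\cosh(\Delta/2)}\le2\cosh(\Delta/2).
\]
Hence $A$ lies in a ball of radius $D\ell/2+2$. The Bishop and G\"unther volume comparisons yield
\begin{align*}
 \vol A&\le|\Sph^{n-1}|\,e^{bD\Lambda/2+O(n)},\\
 Z_n&\ge|\Sph^{n-1}|\int_\ell^{\ell+1}e^{-r^2/2\sigma^2}\sinh^{n-1}r\,dr
 \ge|\Sph^{n-1}|\,e^{\Lambda/2-O(n)}.
\end{align*}
Thus $\mu_n(A)\le\exp\bigl(\frac\Lambda2(bD-1-\rho^2)+O(n)\bigr)$, uniformly in $A$. Since $\Lambda$ has order $n^2$, this gives (A2).
\end{proof}

\begin{prop}[Tree approximation]\label{prop:tree}
There are finite trees $T_n$, Borel sets $G_n\subset Y_n$ with $\mu_n(G_n)\to1$, and Borel maps $G_n\to T_n$ that change all distances and heights by $O(n^{-1/2})$ and send the normalized restriction of $\mu_n$ to $\mu_{T_n}$. In particular, $(T_n)$ is $b$-admissible and $\Box(Y_n,T_n)\to0$.
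\end{prop}

\begin{proof}
We use the unscaled distance of $M_n$ and take $n$ large. For $0<t\le r(x)$, let $\pi_tx$ be the point of the geodesic $[o_n,x]$ at radius $t$. If $\alpha$ is the angle at $o_n$ in the hyperbolic comparison triangle of $o_n,x,y$, then
\[
 \sinh^2\frac{d(x,y)}2\ge\sinh r(x)\sinh r(y)\sin^2\frac\alpha2,\qquad
 \sinh\frac{d(\pi_tx,\pi_ty)}2\le\sinh t\,\sin\frac\alpha2.
\]
Since $\sinh r/\sinh t\ge e^{r-t}$ for $r\ge t$, we obtain
\begin{equation}\label{eq:expansion}
 \sinh\frac{d(x,y)}2\ge e^{(r(x)+r(y))/2-t}\sinh\frac{d(\pi_tx,\pi_ty)}2.
\end{equation}

Let $S$ be a maximal $1$-separated subset of $\{r\le(b+1)\ell\}$. Volume comparison gives $\log\#S=O(n^2)$. This ball has mass $1-o(1)$, and we move its mass to $S$ by a Borel map that displaces points by at most $1$. Put $t_k\coloneqq k\sqrt n$ and $\lambda\coloneqq n^{-4}$.

Fix a level $k\ge1$ with $t_k\le(b+1)\ell$. Project the points of $S\cap\{r\ge t_k\}$, with their masses, by $\pi_{t_k}$, and add the weight $1/\#S$ to each image point. The total weight is at most $2$. Choose an image point $p$ and the least integer $i\ge0$ such that the closed ball $B(p,(i+1)\lambda)$ weighs at most $1+1/n$ times as much as $B(p,i\lambda)$. Then $(1+1/n)^i\le2\#S$, so $i=O(n^3)$. Declare the image points in the smaller ball to be a \emph{cell}, discard the other image points in the larger ball, and repeat with the points outside the larger ball. The resulting cells have diameter at most $1$ and are more than $\lambda$ apart. The discarded weight is at most $2/n$.

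Keep a point of $S$ if none of its projections was discarded. There are $O(\sqrt n)$ levels, so we lose mass $O(n^{-1/2})$. A kept point $x$ determines a cell at every level $k$ with $t_k\le r(x)$, where level $0$ has the single cell $\{o_n\}$. Suppose that two kept points have the same cell at level $k+1$. Applied to their projections at that level, \eqref{eq:expansion} shows that their projections at level $k$ are within $2e^{-\sqrt n}<\lambda$. They therefore have the same cell at level $k$. Thus the cells of the kept points form a rooted tree. Give its edges length $\sqrt n$, and send each kept point to its last cell. Heights change by at most $\sqrt n$.

Let $k$ be the last level at which kept points $x,y$ have the same cell. Their distance in the tree is $r(x)+r(y)-2t_k+O(\sqrt n)$. In $M_n$,
\[
 r(x)+r(y)-2t_{k+1}+2\log\lambda\le d(x,y)\le r(x)+r(y)-2t_k+1.
\]
The upper bound is the triangle inequality. The lower bound follows from \eqref{eq:expansion} if both radii are at least $t_{k+1}$, and from $d(x,y)\ge|r(x)-r(y)|$ otherwise. Dividing by $\ell$ gives the required maps. Admissibility passes to $(T_n)$ because $bD<1+\rho^2$ is an open condition.
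\end{proof}

In a tree with root $o$, we say that $x$ lies \emph{above} $p$ if $p\in[o,x]$. Two points are \emph{incomparable} if neither lies above the other.

\begin{prop}[Separation in admissible trees]\label{prop:separation}
If $(T_j)$ is a $b$-admissible sequence of finite trees, then $\liminf_j\Sep(T_j;\boldsymbol\kappa)\ge2/b$ for every mass tuple. Every weak subsequential limit of $\Pyr(T_j)$ satisfies \eqref{eq:bounds}.
\end{prop}

\begin{proof}
Let $0<D<2/b$. By (A1), and (A2) with $\rho$ slightly less than $1$, sets of diameter at most $D$ have mass $o(1)$ uniformly. Choose $\eta>0$ with $\sum_{i=0}^N\kappa_i+(N+2)\eta<1$.

Regard the atoms of $T_j$ as vertices. Select a highest vertex with mass more than $\eta$ above it, remove everything above it, and repeat. At most $1/\eta$ vertices are selected, and every component of their complement in $T_j$ has mass at most $\eta$. Deleting the balls of radius $D/2$ about these vertices removes mass $o(1)$. What remains of distinct components is at distance at least $D$. Group these pieces successively into sets with masses in $[\kappa_i,\kappa_i+\eta]$. This proves the separation bound, and (F2) gives the first inclusion in \eqref{eq:bounds}. By (A1), $T_j$ is within box distance $o(1)$ of a space of diameter at most $2b+o(1)$, which gives the second.
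\end{proof}

\section{Marked trees and their replications}\label{sec:trees}

Let $b>1$. We now put admissible trees into a form with strict inequalities, which will leave room for smoothing.

\begin{defn}[Marked tree]
A \emph{marked tree} with edge length $\eps$ is a finite tree whose edges all have length $\eps$, whose atoms are vertices, and whose leaves other than the root are atoms, together with pairwise incomparable non-root vertices $u_1,\dots,u_k$, called \emph{marks}. Every atom $v$ is required to lie above some mark $u_i$ and to satisfy
\begin{equation}\label{eq:marked}
 1<|v|<b-\eps,\qquad 2b\,(|v|-|u_i|)>1+|v|^2.
\end{equation}
The marked tree is \emph{$\eta$-light} if the mass above each mark is at most $\eta$.
\end{defn}

\begin{lem}[Approximation by marked trees]\label{lem:marked}
Let $(T_j)$ be a $b$-admissible sequence of finite trees, and let $\gamma,\eta\in(0,1)$. For every sufficiently large $j$, there is an $\eta$-light marked tree $T$ with edge length at most $\gamma$ and $\Box(T,T_j)\le\gamma$.
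\end{lem}

\begin{proof}
Fix $0<\eps<\frac1{40}\min\{\gamma,1/b,1-1/b\}$, and put $h(\rho)\coloneqq(1+\rho^2)/(2b)$. The function $h$ is $2$-Lipschitz on $[0,2b]$, and $\rho-h(\rho)\ge1-1/b$ on $[1,b]$. A \emph{grid point} is a point with height in $\eps\Z$. Call it \emph{heavy} if the mass above it exceeds $\eta/2$. There are at most $2/\eta$ heavy points of any given height.

Discard the atoms with height outside $[1-\eps,b+\eps]$. Discard also every atom $x$ that lies above a heavy grid point $p$ with $|x|-|p|<h(|x|)-3\eps$. Group the atoms of this second kind according to $p$ and $\rho\coloneqq\eps\lfloor|x|/\eps\rfloor$. The number of groups is bounded independently of $j$. Each group lies in $\{|x|\ge\rho\}$ and has diameter at most $2h(\rho)-2\eps$. By (A1) and (A2), the total discarded mass tends to zero. Normalize the remaining measure.

For a remaining atom $x$, the highest grid point of $[o,x]$ is not heavy, since $h>4\eps$. Let $p(x)$ be the lowest grid point of $[o,x]$ that is not heavy. The preceding grid point is heavy, so
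\[
 |x|-|p(x)|\ge h(|x|)-4\eps>3\eps.
\]
The distinct points $p_1,\dots,p_k$ obtained in this way are pairwise incomparable. For large $j$, each has normalized mass at most $\eta$ above it.

We make three changes. First, move each atom $x$ by at most $3\eps$, down along $[o,x]$ or up along a new segment, to a grid point $v$ with $1<|v|<b-\eps$. It stays above $p(x)$, and $|v|-|p(x)|\ge h(|v|)-13\eps$.

Second, detach the subtree above each $p_i$ and join it by a new segment to the point of $[o,p_i]$ at height $\max\{|p_i|-15\eps,0\}$, preserving all heights. Let $u_i$ be the point at distance $\eps$ from the bottom of this segment. Then $|u_i|=\max\{|p_i|-14\eps,\eps\}$. In either case, $|v|-|u_i|>h(|v|)$ for every atom $v$ above $u_i$.

Third, retain only the grid points that have an atom above them, and join each non-root one to the preceding grid point by an edge of length $\eps$. The result is an $\eta$-light marked tree. The three changes alter distances between atoms by at most $6\eps$, $30\eps$, and $2\eps$, whose sum is less than $\gamma$.
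\end{proof}

Let $T$ be a marked tree. Assign a positive integer $m_v$ to each vertex $v$ strictly above a mark, and put $m_v\coloneqq1$ for all other vertices. The associated \emph{replication} $\widetilde T$ has vertices $\tilde v=(v,(i_z))$, where $z$ runs over the vertices of $[o,v]$ and $1\le i_z\le m_z$. We call $\tilde v$ a \emph{copy} of $v$. Its parent is the copy of the parent of $v$ obtained by omitting $i_v$. Edges have length $\eps$, and the mass of $v$ is divided equally among its copies. Each mark has a single copy, which we denote by the same letter.

\begin{lem}[Stability under replication]\label{lem:replication}
For every $\gamma>0$, there is $\eta>0$ such that $d_\Pi(\Pyr(T),\Pyr(\widetilde T))\le\gamma$ for every $\eta$-light marked tree $T$ and every replication $\widetilde T$.
\end{lem}

\begin{proof}
The map $\tilde v\mapsto v$ is $1$-Lipschitz and preserves measure. Hence $\mathcal M_N(T)\subset\mathcal M_N(\widetilde T)$.

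For the other direction, choose one index $i_z$ for each vertex $z$ of $T$, uniformly and independently. These indices define an isometric embedding $\iota\colon T\to\widetilde T$. For $A\subset\widetilde T$, the random variable $\iota_*\mu_T(A)$ has mean $\mu_{\widetilde T}(A)$. It is a sum of independent terms, one for each mark, and each term lies between zero and the mass above that mark. Its variance is therefore at most $\eta$.

Partition $[-N,N]^N$ into $J=J(N,\gamma)$ Borel sets of diameter at most $\gamma/2$. Let $F$ be a $1$-Lipschitz map from the support of $\mu_{\widetilde T}$ to this cube. The sum over the partition of the absolute differences between $(F\circ\iota)_*\mu_T$ and $F_*\mu_{\widetilde T}$ has expectation at most $J\sqrt\eta$. If $J\sqrt\eta\le\gamma/2$, then some choice of $\iota$ makes their Prokhorov distance at most $\gamma/2$. Choose $N_0$ so that the terms with $N>N_0$ in (F1) contribute at most $\gamma/2$, and take $\eta$ small enough for all $N\le N_0$.
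\end{proof}

\section{Pinched metrics with a prescribed Gaussian}\label{sec:construction}

We use metrics on $\R^n$, $n\ge3$, of the form
\begin{equation}\label{eq:polar}
 g=dr^2+e^{2\varphi(r,\theta)}g_{\Sph^{n-1}},
\end{equation}
with constant curvature near the origin. The coordinate $r$ is the distance from the origin for every such $\varphi$. If $\omega$ is the uniform probability measure on $\Sph^{n-1}$, the Gaussian is therefore proportional to
\begin{equation}\label{eq:density}
 e^{-r^2/2\sigma^2+(n-1)\varphi(r,\theta)}\,dr\,d\omega(\theta).
\end{equation}
In particular, a local change of $\varphi$ affects this unnormalized measure only locally. Below, $\nabla$ is the covariant derivative on the unit sphere, and $|\nabla^2\varphi|$ is an operator norm.

\begin{lem}[A dimension-free curvature estimate]\label{lem:curvature}
Every sectional curvature of \eqref{eq:polar} at a point with $r>0$ satisfies
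\[
 |K+\varphi_r^2|\le|\varphi_{rr}|+e^{-\varphi}|\nabla\varphi_r|
 +e^{-2\varphi}\bigl(1+2|\nabla^2\varphi|+|\nabla\varphi|^2\bigr).
\]
\end{lem}

\begin{proof}
A tangent plane has an orthonormal basis $X$, $\cos\alpha\,Y+\sin\alpha\,\partial_r$, with $X,Y$ orthonormal and tangent to a level set of $r$. That level set has shape operator $\varphi_r\,\mathrm{Id}$. The Riccati equation gives $K(X,\partial_r)=-\varphi_r^2-\varphi_{rr}$. The Codazzi equation gives
\[
 |\langle R(Y,X)X,\partial_r\rangle|=|Y\varphi_r|\le e^{-\varphi}|\nabla\varphi_r|.
\]
With $e_1\coloneqq e^\varphi X$ and $e_2\coloneqq e^\varphi Y$, the Gauss equation and the formula for a conformal change give
\[
 K(X,Y)=-\varphi_r^2+e^{-2\varphi}\Bigl(1-|\nabla\varphi|^2
 +\sum_{i=1}^2\bigl((e_i\varphi)^2-\nabla^2\varphi(e_i,e_i)\bigr)\Bigr).
\]
Expanding the curvature of the plane in the chosen basis proves the estimate.
\end{proof}

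\begin{thm}[Realization of marked trees]\label{thm:realization}
Let $b>1$, and let $T$ be a marked tree with edge length $\eps$. For all large $n$, there are a replication $\widetilde T_n$ of $T$ and a pointed universal cover $(M_n,o_n)$ of a closed $n$-manifold with $-b^2\le K\le-1$ such that
\[
 \limsup_{n\to\infty}\Box(Y_n,\widetilde T_n)\le2\eps.
\]
\end{thm}

\begin{proof}
Constants in this proof may depend on $T$, $b$, and $\sigma$, but not on $n$.

\smallskip\noindent\emph{Step 1: Radial profiles.}
Put $t_i\coloneqq|u_i|$. By \eqref{eq:marked}, we can choose $1<a'<a<b'<b$ such that, with $P(t)\coloneqq(a^2+t^2)/2$, every atom $v$ above $u_i$ satisfies
\begin{equation}\label{eq:slack}
 a\le|v|\le b'-\eps,\qquad b'(|v|-t_i)\ge P(|v|).
\end{equation}
Fix a smooth function $\beta\colon\R\to[0,1]$, supported in $(0,\eps)$ and equal to $1$ on $[\eps/3,2\eps/3]$. Choose $\tau>0$ with
\begin{equation}\label{eq:tau}
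 \tau\|\beta'\|_\infty<\min\{a'-1,\,b-b'\}.
\end{equation}
Let $P_0(t)\coloneqq at$ for $t\le a$ and $P_0(t)\coloneqq P(t)$ for $t\ge a$. Note that $at\le P_0(t)\le P(t)$. Define
\[
 w_i(t)\coloneqq
 \begin{cases}
 a(t-t_i),&t\le t_i,\\
 \min\{b'(t-t_i),\,P_0(t)\},&t_i<t\le b',\\
 \max\{a(t-t_i),\,w_i(b')+a'(t-b')\},&t>b'.
 \end{cases}
\]
This function is continuous, has slopes in $[a',b']$, and satisfies $w_i\le P$. By \eqref{eq:slack} and $P'\le b'$ on $[0,b']$, it equals $P$ on $[|v|,|v|+\eps]$ for every atom $v$ above $u_i$.

The difference $w_i(t)-a(t-t_i)$ is nonnegative and has compact support in $[t_i,\infty)$. Convolve it with a mollifier supported in a short interval $[0,\xi]$. We obtain a smooth function $\psi_i\ge0$, with compact support in $[t_i,\infty)$, such that
\begin{equation}\label{eq:profile}
 a'\le a+\psi_i'\le b',\qquad |a(t-t_i)+\psi_i(t)-w_i(t)|\le\tau/4.
\end{equation}

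\smallskip\noindent\emph{Step 2: Nested caps.}
For a non-root vertex $v$ of $T$, put $\Phi(v)\coloneqq a|v|+\psi_i(|v|)$ if $v$ lies above $u_i$, and $\Phi(v)\coloneqq a|v|$ if it lies above no mark. Set
\[
 \delta_v\coloneqq n^2e^{-\ell\Phi(v)},\qquad\delta_o\coloneqq1.
\]
All children $v'$ of a vertex $v$ have the same value $\delta_{v'}$, and $\delta_{v'}/\delta_v\to0$.

Since $2s/\pi\le\sin s\le s$ on $[0,1]$, a spherical cap of radius $\delta\le1$ has $\omega$-measure $e^{O(n)}\delta^{n-1}$. For the same reason, a maximal $5\delta_{v'}$-separated subset of a cap of radius $\delta_v/2$ has at least $(\delta_v/16\delta_{v'})^{n-1}$ points. Let $\#T$ be the number of vertices of $T$. Define $\widetilde T_n$ by taking
\[
 m_{v'}\coloneqq\bigl\lfloor(\#T)^{-1}(\delta_v/16\delta_{v'})^{n-1}\bigr\rfloor
\]
whenever the parent $v$ of $v'$ lies above a mark.

Starting from the root, we can now choose points $\theta_{\tilde v}\in\Sph^{n-1}$ so that the points assigned to the children of $\tilde v$ are $5\delta_{v'}$-separated and lie within $\delta_v/2$ of $\theta_{\tilde v}$. Write $C_s(\tilde v)$ for the closed cap of radius $s\delta_v$ about $\theta_{\tilde v}$. For large $n$, the cap $C_3$ of a child is contained in the cap $C_1$ of its parent, and incomparable vertices have disjoint caps $C_2$. If $v$ lies above $u_i$, the product of the multiplicities telescopes, and
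\begin{equation}\label{eq:angular}
 \sum_{\tilde v\text{ a copy of }v}\omega(C_s(\tilde v))
 =e^{O(n)}\delta_{u_i}^{n-1}=e^{-\Lambda(at_i+o(1))}\qquad(s=1,2).
\end{equation}
For each non-root $\tilde v$, define a cutoff $\chi_{\tilde v}\colon\Sph^{n-1}\to[0,1]$ by applying one fixed smooth function to $d_{\Sph}(\cdot,\theta_{\tilde v})/\delta_v$. We arrange that $\chi_{\tilde v}=1$ on $C_1(\tilde v)$ and that its support lies in $C_2(\tilde v)$. Then
\begin{equation}\label{eq:cutoff}
 |\nabla\chi_{\tilde v}|\le C\delta_v^{-1},\qquad|\nabla^2\chi_{\tilde v}|\le C\delta_v^{-2}.
\end{equation}

\smallskip\noindent\emph{Step 3: The metric and its curvature.}
Take parameters $c_v\in[0,\tau]$, one for each atom $v$ of $T$. In \eqref{eq:polar}, put
\begin{equation}\label{eq:phi}
 \varphi\coloneqq\log\frac{\sinh ar}a
 +\ell\sum_i\chi_{u_i}(\theta)\,\psi_i\Bigl(\frac r\ell\Bigr)
 +\ell\sum_{\tilde v}c_v\,\chi_{\tilde v}(\theta)\,\beta\Bigl(\frac r\ell-|v|\Bigr).
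\end{equation}
The last sum runs over the copies of the atoms. The term indexed by $\tilde v$ is supported in
\[
 E_{\tilde v}\coloneqq[\ell|v|,\ell(|v|+\eps)]\times C_2(\tilde v).
\]
Within each of the two sums, the terms are nonnegative and have disjoint supports. The metric has constant curvature $-a^2$ for $r\le\eps\ell$ and outside a compact set.

For every non-root vertex $\tilde v$, we have
\begin{align}
 e^\varphi\delta_v&\ge c\,n^2&&\text{on }[\ell|v|,\infty)\times C_3(\tilde v),\label{eq:wide}\\
 e^\varphi\delta_v&\le n^2&&\text{on }\{\ell|v|\}\times C_2(\tilde v),\label{eq:narrow}
\end{align}
with $c>0$. To check this, note that the last sum in \eqref{eq:phi} vanishes when $r\in\eps\ell\Z$. If $v$ is strictly above $u_i$, then $\chi_{u_i}=1$ on $C_3(\tilde v)$, and both bounds follow because $at+\psi_i(t)$ is increasing. Otherwise $\Phi(v)=a|v|$, and the first term of \eqref{eq:phi} gives \eqref{eq:wide}. In that case any mark $u_i$ whose cap $C_2$ meets $C_2(\tilde v)$ lies above $v$, so $\psi_i(|v|)=0$. This gives \eqref{eq:narrow}.

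A term of \eqref{eq:phi} containing a cutoff $\chi_{\tilde v}$ vanishes for $r\le\ell|v|$. Hence \eqref{eq:cutoff} and \eqref{eq:wide} give
\[
 e^{-\varphi}|\nabla\varphi|=O(\ell n^{-2}),\qquad
 e^{-\varphi}|\nabla\varphi_r|=O(n^{-2}),\qquad
 e^{-2\varphi}|\nabla^2\varphi|=O(\ell n^{-4}).
\]
For $r\ge\eps\ell$, we also have $\varphi_{rr}=O(1/\ell)$ and $e^{-\varphi}=o(1)$. By \eqref{eq:tau} and \eqref{eq:profile}, $\varphi_r$ lies there in a fixed compact subinterval of $(1,b)$ when $n$ is large. Lemma~\ref{lem:curvature} now shows that $-b^2\le K\le-1$ for all large $n$ and all choices of the parameters. Also, $\varphi_r\ge1$ everywhere.

\smallskip\noindent\emph{Step 4: Prescribing the masses.}
Let $Z^0$ be the total mass of \eqref{eq:density} when all $c_v$ vanish. Outside the support of the first sum in \eqref{eq:phi}, the density at $r=t\ell$ is then at most $e^{\Lambda(at-t^2/2)}$. On that support, $t$ is bounded and we use \eqref{eq:profile}, \eqref{eq:angular}, and $w_i\le P$. Together these estimates give
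\[
 Z^0\le e^{\Lambda(a^2/2+\tau/4+o(1))}.
\]

The parameter $c_v$ adds a mass $\Delta_v(c_v)$ to \eqref{eq:density}. This mass is continuous in $c_v$, vanishes at $c_v=0$, and does not depend on the other parameters. It is shared equally by the copies of $v$, since $\chi_{u_i}=1$ on their caps $C_2$, where $u_i$ is the mark below $v$.

To bound $\Delta_v(\tau)$ from below, integrate over the caps $C_1(\tilde v)$ and over $r/\ell\in[|v|+\eps/3,|v|+2\eps/3]$. There $w_i=P$, and the density is multiplied by $e^{\Lambda\tau}$. Equations \eqref{eq:profile} and \eqref{eq:angular} yield
\[
 \Delta_v(\tau)\ge e^{\Lambda(a^2/2+3\tau/4-o(1))}\ge nZ^0
\]
for large $n$. By the intermediate value theorem, we may choose $c_v$ so that $\Delta_v(c_v)=nZ^0\mu_T(\{v\})$. The Gaussian then has the exact decomposition
\begin{equation}\label{eq:mixture}
 \mu_n=\frac1{n+1}\mu^0+\frac n{n+1}\sum_{\tilde v}\mu_{\widetilde T_n}(\{\tilde v\})\,\mu^{\tilde v},
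\end{equation}
where $\mu^0$ and $\mu^{\tilde v}$ are probability measures and $\mu^{\tilde v}$ is supported in $E_{\tilde v}$.

\smallskip\noindent\emph{Step 5: Distances.}
Let $x\in E_{\tilde v}$ and $y\in E_{\tilde w}$, and let $\tilde z$ be the highest common ancestor of $\tilde v$ and $\tilde w$. We claim that
\begin{equation}\label{eq:distance}
 -2\eps\ell\le d(x,y)-\bigl(r(x)+r(y)-2\ell|z|\bigr)\le4\log n+4.
\end{equation}
The upper bound is immediate if $\tilde z$ is the root. Otherwise the directions of $x$ and $y$ lie in $C_2(\tilde z)$. By \eqref{eq:narrow} and $\varphi_r\ge1$, this cap has diameter at most $4$ on the sphere of radius $\ell|z|-2\log n$. Descending radially to that sphere proves the upper bound.

For the lower bound, it suffices to show that the geodesic from $x$ to $y$ meets $\{r\le\ell(|z|+\eps)\}$. If $\tilde z$ equals $\tilde v$ or $\tilde w$, an endpoint lies in this set. Otherwise let $\tilde z'$ be the child of $\tilde z$ on the way to $\tilde v$. The direction of $x$ is within $2\delta_{z'}$ of $\theta_{\tilde z'}$, and the direction of $y$ is at least $3\delta_{z'}$ from it. The angular projection of the geodesic thus contains an arc of length at least $\delta_{z'}$ in $C_3(\tilde z')$. If the geodesic stayed in $\{r\ge\ell|z'|\}$, then \eqref{eq:wide} would make its length at least $cn^2$. This contradicts $d(x,y)\le2b\ell$ for large $n$, and proves \eqref{eq:distance}.

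It follows that $d(x,y)/\ell$ differs from the distance between $\tilde v$ and $\tilde w$ by at most $2\eps+o(1)$. By \eqref{eq:mixture}, some coupling gives mass at least $n/(n+1)$ to the relation $\bigcup_{\tilde v}E_{\tilde v}\times\{\tilde v\}$. This proves the box estimate for the metric \eqref{eq:phi}.

\smallskip\noindent\emph{Step 6: Passing to a closed manifold.}
Fix $n$. Closed $n$-manifolds of curvature $-a^2$ exist \cite{borel}, and residual finiteness of their fundamental groups provides finite covers of arbitrarily large injectivity radius. Let $R$ be so large that the two sums in \eqref{eq:phi} are supported in $\{r<R\}$. In a cover with injectivity radius greater than $R$, replace the metric on a ball of radius $R$ by ours.

The universal cover of the resulting closed manifold satisfies $-b^2\le K\le-1$. Its ball of radius $R$ about a lift of the center is convex and isometric to the corresponding ball in our metric. By Bishop's inequality, the Gaussian mass outside these balls tends to zero as $R\to\infty$. For large $R$, the two rescaled Gaussians are therefore within box distance $1/n$.
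\end{proof}

\section{Critical limits and pinching thresholds}\label{sec:limits}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Condition (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:tree} and (F1). Assume (ii). If $b=1$, Proposition~\ref{prop:separation} gives $\mathcal Q=\Pyr_{\le2}$, and we take $M_n=\Hyp^n$.

Let $b>1$ and $\gamma\in(0,1)$. Choose $\eta\in(0,1)$ by Lemma~\ref{lem:replication}. Take $j$ so large that $d_\Pi(\Pyr(T_j),\mathcal Q)\le\gamma$ and that Lemma~\ref{lem:marked} supplies a marked tree $T$. The manifolds given by Theorem~\ref{thm:realization} then satisfy
\[
 \limsup_{n\to\infty}d_\Pi(\Pyr(Y_n),\mathcal Q)\le5\gamma.
\]
They exist in every sufficiently large dimension. Letting $\gamma$ tend to zero slowly enough with $n$, and using $\Hyp^n$ in the first finitely many dimensions, gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
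Propositions~\ref{prop:tree} and~\ref{prop:separation} give \eqref{eq:bounds}. Pulling separated sets back from $T_n$ to $Y_n$, and using (A1) for the upper bound, we also obtain
\[
 2/b\le\liminf_n\Sep(Y_n;\boldsymbol\kappa)\le\limsup_n\Sep(Y_n;\boldsymbol\kappa)\le2b
\]
for every mass tuple. Separation distance is homogeneous under rescaling, so the phase transition property follows with critical scale $\ell_n^{-1}$, or equivalently $n^{-1}$.

Let $D=2h$ with $1/b\le h\le b$. Form $T_j$ from a stem of length $\max\{1-h,0\}$ starting at the root, followed by $j$ arms of length $h$. Put mass $1/j$ at the tip of each arm. The tips have height $\max\{1,h\}$ and mutual distance $2h$. For $0\le\rho\le\max\{1,h\}$, we have $1+\rho^2\le2bh$. Hence a set as in (A2) contains at most one tip, and $(T_j)$ is $b$-admissible. By (F2), $\Pyr(T_j)\to\Pyr_{\le D}$. Theorem~\ref{thm:class} supplies the manifolds.
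\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
To prove necessity in any row, it is enough to construct a counterexample along a subsequence and to use $\Hyp^n$ in the other dimensions.

(a) Suppose that $n^2(b_n-1)\to0$. Identify $M_n$ with $\Hyp^n$ by normal coordinates. The ratio of the volume elements lies between $1$ and
\[
 \Bigl(\frac{\sinh(b_nr)}{b_n\sinh r}\Bigr)^{n-1}\le e^{(n-1)(b_n-1)r}.
\]
It tends to $1$ uniformly on $\{r\le2\ell\}$. By Proposition~\ref{prop:admissible}, $r/\ell\to1$ in probability under both Gaussians. Their total variation distance therefore tends to zero. By Rauch comparison, the identification $M_n\to\Hyp^n$ is $1$-Lipschitz. If $u_n^{\Hyp}$ is the corresponding hyperbolic signed distance, then $u_n$ and $u_n^{\Hyp}$ have the same sign, and $|u_n^{\Hyp}|\le|u_n|\le r$. The conclusion follows from \cite[Corollary~5.3]{yokota}.

Conversely, suppose that $b_n\ge1+2cn^{-2}$ along a subsequence, with $c>0$. Let $\psi$ be smooth, supported in $(1/2,2)$, and equal to $1$ on $[3/4,3/2]$. Put $a\coloneqq1+cn^{-2}$ and $c'\coloneqq c/(2\|\psi'\|_\infty)$, and use \eqref{eq:polar} with
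\[
 \varphi\coloneqq\log\frac{\sinh ar}a+c'n^{-2}\ell\,\psi(r/\ell)\tanh(\sqrt n\,\theta_1).
\]
The curvature is $-a^2$ for $r\le\ell/2$. For $r\ge\ell/2$, we have $|\varphi_r-a|\le\frac c2n^{-2}+O(n^{-3})$, and the error in Lemma~\ref{lem:curvature} is $O(n^{-3})$. Thus $-b_n^2\le K\le-1$ for large $n$ in the subsequence.

By Proposition~\ref{prop:admissible}, the region where $\psi(r/\ell)=1$ has mass $1-o(1)$. On it, the angular density is proportional to $\exp\bigl((c'\sigma^2+o(1))\tanh(\sqrt n\,\theta_1)\bigr)$. Under $\omega$, the variable $\sqrt n\,\theta_1$ is asymptotically standard normal. Hence $\mu_n(\{\theta_1>0\})$ has a limit greater than $1/2$, and the conclusion fails for $V_n=\{\theta_1=0\}$.

(b) Put $q_n(r)\coloneqq p_n(r)e^{(r-\ell)^2/2\sigma^2}$, extended by zero for $r\le0$. By \eqref{eq:radial},
\[
 0\le(\log q_n)'(r)\le(n-1)\bigl(b_n\coth(b_nr)-1\bigr)\qquad(r>0).
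\]
If $n(b_n-1)\to0$, the right-hand side tends to zero uniformly for $r\ge\ell/2$. Then $q_n(\ell+y)/q_n(\ell)$ tends to $1$ for each $y$ and is at most $e^{|y|}$ for large $n$. Dominated convergence gives the limit in total variation. If instead $b_n\ge1+c/n$ along a subsequence, with $c>0$, take constant curvature $-(1+c/n)^2$. The same ratio tends to $e^{cy}$, and the limit law is $N(c\sigma^2,\sigma^2)$.

(c) If $b_n\to1$, every subsequential limit satisfies \eqref{eq:bounds} for every $b>1$. Since pyramids are box-closed, it equals $\Pyr_{\le2}$. If $b_n\ge b>1$ along a subsequence, use the manifolds of Theorem~\ref{thm:bounds} with $D=2/b$.

(d) Sufficiency is contained in Theorem~\ref{thm:bounds}. For necessity, let $X$ consist of two points at distance $2$, each of mass $1/2$. Given $b>1$, form a tree with two stems of length $1-1/b$ starting at the root, each followed by $j$ arms of length $1/b$. Put the uniform measure on the tips. The tips have height $1$ and are at least $2/b$ apart, so these trees form a $b$-admissible sequence. Each is within box distance $2/b$ of $X$. Theorem~\ref{thm:class} realizes any subsequential limit of their pyramids.

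If $(b_n)$ is unbounded, apply this with $b=2,3,\dots$. We obtain a subsequence of dimensions, and manifolds with $-b_n^2\le K\le-1$, along which $\Pyr(Y_n)\to\Pyr(X)$. Along this subsequence, (F3) gives
\[
 \Sep(Y_n;\tfrac13,\tfrac13)\longrightarrow2,\qquad
 \Sep(Y_n;\tfrac14,\tfrac14,\tfrac14)\longrightarrow0.
\]
Suppose that $(Y_n)$ had a critical scale $t_n$. The first limit excludes the L\'evy property along every further subsequence, so $t_n$ is bounded along our subsequence. By the second limit, we can choose $\alpha_n\to\infty$ so slowly that $(\alpha_nY_n)$ does not infinitely dissipate along it. Since $\alpha_n/t_n\to\infty$, this is a contradiction. Hence neither $(Y_n)$ nor $(\Gamma(M_n))$ has the phase transition property.
\end{proof}

\begin{rem}[The wrapped Gaussian]
The other Gaussian of \cite{yokota}, the image of $N(0,\sigma^2I_n)$ under $\exp_{o_n}$, behaves as comparison geometry predicts. If $K\le-1$, the identification by normal coordinates shows that the wrapped Gaussian on $M_n$ dominates the one on $\Hyp^n$. The two also have the same radial law, which concentrates at $\sigma\sqrt n$. At scale $n^{-1/2}$, the limit is therefore $\Pyr_{\le2\sigma}$ by \cite[Corollary~5.3]{yokota}, with no lower curvature bound. The dependence on pinching found above comes from weighting by Riemannian volume.
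\end{rem}

\begin{thebibliography}{99}

\bibitem{awerbuch} B.~Awerbuch, \emph{Complexity of network synchronization}, J. ACM \textbf{32} (1985), 804--823.

\bibitem{borel} A.~Borel, \emph{Compact Clifford--Klein forms of symmetric spaces}, Topology \textbf{2} (1963), 111--122.

\bibitem{chatterjee} S.~Chatterjee and L.~Sloman, \emph{Average Gromov hyperbolicity and the Parisi ansatz}, Adv. Math. \textbf{376} (2021), 107417.

\bibitem{elek} G.~Elek and G.~Tardos, \emph{Convergence and limits of finite trees}, arXiv:2001.00905.

\bibitem{farrell} F.~T. Farrell and L.~E. Jones, \emph{Negatively curved manifolds with exotic smooth structures}, J. Amer. Math. Soc. \textbf{2} (1989), 899--908.

\bibitem{hyperbolic} M.~Gromov, \emph{Hyperbolic groups}, Essays in Group Theory, Springer, 1987, 75--263.

\bibitem{gromov} M.~Gromov, \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Birkh\"auser, 2007.

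\bibitem{thurston} M.~Gromov and W.~Thurston, \emph{Pinching constants for hyperbolic manifolds}, Invent. Math. \textbf{89} (1987), 1--12.

\bibitem{leighton} T.~Leighton and S.~Rao, \emph{Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms}, J. ACM \textbf{46} (1999), 787--832.

\bibitem{nakajima} H.~Nakajima, \emph{Box distance and observable distance via optimal transport}, preprint, 2022.

\bibitem{ozawa} R.~Ozawa and T.~Shioya, \emph{Limit formulas for metric measure invariants and phase transition property}, Math. Z. \textbf{280} (2015), 759--782.

\bibitem{said} S.~Said, H.~Hajri, L.~Bombrun, and B.~C. Vemuri, \emph{Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices}, IEEE Trans. Inform. Theory \textbf{64} (2018), 752--772.

\bibitem{shioya} T.~Shioya, \emph{Metric Measure Geometry}, IRMA Lectures in Mathematics and Theoretical Physics 25, European Mathematical Society, 2016.

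\bibitem{yokota} S.~Yokota, \emph{Radial hyperbolic measures: shell geometry, pyramid limits, and Gaussian phase transitions}, arXiv:2607.27605.

\bibitem{beta} S.~Yokota, \emph{Poincar\'e beta balls: radial laws, hyperbolic shell metric transforms, and critical-limit regimes}, arXiv:2607.26979.

\end{thebibliography}

\end{document}
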